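\documentclass{article}
\usepackage[margin=1.1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[numbers]{natbib}

\newtheorem{theorem}{Theorem}
\newtheorem*{theorem*}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{prop}{Proposition}
\newtheorem*{assumption*}{Assumption}
\theoremstyle{definition}
\newtheorem{definition}{Definition}
\newtheorem*{remark}{Remark}
\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\fT}{\mathcal{T}}
\newcommand{\fV}{\mathcal{V}}
\newcommand{\fM}{\mathcal{M}}

\title{A One-Variable Proof of the Embedding Principle\\ for Deep Neural Networks}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
The embedding principle of Zhang, Zhang, Luo and Xu says that a critical point of a deep neural network (DNN) gives critical points of every wider DNN with the same output function. If $K$ neurons are added and no weight matrix vanishes, it gives a $K$-dimensional affine subspace of them. We derive this theorem from one exact identity. Along any single weight of the wide network, the loss on a sample is $G(\lambda\Delta(t))$, where $\lambda$ is a constant and $G(\Delta(t))$ is the loss along the matching weight of the narrow network. The chain rule in one variable then proves criticality. The proof needs no backpropagation recursion, no division of the parameters into cases, and no induction on the added neurons. It covers every depth, data set, loss and activation allowed in the original theorem, including ReLU and hinge loss with assigned subgradients.
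\end{abstract}

\section{Introduction}

Few facts about the loss landscape of a DNN hold regardless of the data, the loss and the activation. One of them, proved by \citet{zhang2021}, compares networks of equal depth and different widths.

\medskip
\noindent\emph{\textbf{Embedding principle}: every critical point of a network reappears, with the same output function, in every wider network.}
\medskip

The wide network is obtained by copying neurons and dividing the outgoing weights of each neuron among its copies, in shares that add up to one. Clearly this keeps the output function. The work lies in showing that the gradient still vanishes, since the wide network can move in directions that the narrow one does not have.

In this work, we give a short proof based on the following observation. Pool the outputs of the copies of each neuron, weighting them by their shares. The pooled outputs satisfy the forward equations of the narrow network. Now change one weight of the wide network. That weight feeds exactly one neuron, so exactly one pooled equation changes. Moreover, it changes by a fixed multiple of the amount by which it would change in the narrow network. Hence every partial derivative of the wide loss is a multiple of a partial derivative of the narrow loss.

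This argument treats all layers at once, so the statement on dimension also becomes immediate: the embedded parameter is affine in the shares, and $K$ of the shares are free.

\section{Related works}

Critical points produced by splitting a neuron go back to \citet{fukumizu2000}, who treat one hidden layer. \citet{fukumizu2019} replicate a unit in one layer of a deep network, regarding the rest of the network as a black box. For two-layer networks, \citet{simsek2021} count the resulting critical subspaces, and \citet{ding2026} study which of their points are minima or saddles. We prove the form of the theorem given in \citep{zhang2021}. Its sequel \citep{zhang2022} constructs a larger class of critical embeddings, which we do not treat. \citet{zhang2025} extend one-unit splitting to convolutional and attention layers.

The embedding and the gradient formula below are both known. Describing a widening by a map from new neurons to old ones is due to \citet{chen2016}, who use equal shares. The formula in our Theorem~\ref{thm:crit} appears for a single split in \citep{zhang2021}, and \citet{sareen2026} state it for all layers in matrix form.

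The closest idea to our proof is in \citet{liu2019}. They write the loss as an outer function of one neuron's output, replace that output by a weighted sum over copies, and expand in the incoming parameters of the copies. We borrow both the outer function and the weighted sum. In their model the weights leaving the copies remain tied, and with several split layers the wide network has its own outer function. Our contribution is Lemma~\ref{lem:main}(ii), which shows that the outer functions of the \emph{narrow} network describe exactly the effect of \emph{every} weight of the wide network, and the resulting proof of the whole theorem.

\section{Main results}

We first describe the results informally and say what the proof saves. Precise statements are in Section~\ref{sec:theory}, and complete proofs are in the Appendix.

\subsection{Content of the embedding principle}

The setting is that of \citep{zhang2021}.

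\begin{assumption*}
(i) The networks are fully connected, with $L\ge2$ layers.
(ii) The risk $R_S$ is the average of a loss $\ell$ over a finite or infinite data set $S$.
(iii) The loss and the activation are differentiable, or a fixed subgradient is assigned at each point where they are not.
\end{assumption*}

\begin{definition}[\textbf{critical point, critical affine subspace}]
A parameter $\theta$ is \emph{critical} if $\nabla R_S(\theta)=0$. An affine subspace is \emph{critical} if all its points are critical and have the same risk.
\end{definition}

\begin{theorem*}[\textbf{criticality preserving, informal Theorem~\ref{thm:crit}}]
After any splitting of neurons, the derivative of the risk in a weight equals the matching derivative in the narrow network times the share of the neuron that the weight feeds. In particular, critical points stay critical.
\end{theorem*}

\begin{theorem*}[\textbf{degeneracy, informal Theorem~\ref{thm:degen}}]
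A critical point with no zero weight matrix yields a $K$-dimensional critical affine subspace in any network obtained by adding $K$ hidden neurons.
\end{theorem*}

\subsection{Comparison with earlier proofs}

\paragraph{Proofs by backpropagation.}
The proof in \citep{zhang2021} follows the features forward and the error vectors backward through one split. It then checks eight kinds of partial derivatives in the two affected layers, and iterates. Matrix notation shortens this calculation but keeps both recursions. Our proof uses only the forward equations.

\paragraph{Proofs that isolate one layer.}
The shortest earlier arguments known to us isolate the layer being widened \citep{fukumizu2019,zhang2025}. The weights entering the copies, the weights leaving them and the remaining weights then play different roles, and the result must be iterated to reach several layers. We regard every weight and bias as entering some neuron. This leaves one case and nothing to iterate.

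\paragraph{The affine subspace.}
A composition of $K$ one-step embeddings is a priori a polynomial in its $K$ splitting ratios. To obtain an affine subspace, \citep{zhang2021} introduces auxiliary operators indexed by sets of neurons and shows that their mixed products vanish. With the shares as coordinates, there are no mixed products to consider.

\section{Preliminaries}

\subsection{Deep neural networks}

Consider a network of widths $(m_0,\dots,m_L)$ with parameter $\theta=(W^{[1]},b^{[1]},\dots,W^{[L]},b^{[L]})$. We add to each layer $l<L$ a \emph{constant neuron} with output $1$, so that the biases become weights. Constant neurons are not counted as hidden neurons. We write $\theta_{pq}$ for the weight from neuron $q$ to neuron $p$, and $e_{pq}$ for the corresponding coordinate vector.

On input $x$, the input neurons output the coordinates of $x$. Every other non-constant neuron $p$ has input $u_p$ and output $h_p$ given by
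\begin{equation}\label{eq:forward}
u_p=\sum_q\theta_{pq}h_q,\qquad h_p=\sigma_p(u_p),
\end{equation}
where $q$ runs over the preceding layer. These equations determine all outputs, layer by layer, and the outputs of layer $L$ form $f_\theta(x)$. In the usual model $\sigma_p=\sigma$ for hidden neurons and $\sigma_p$ is the identity for output neurons. We allow each neuron its own $\sigma_p$.

A network of widths $(m'_0,\dots,m'_L)$ is \emph{$K$-neuron wider} if $m'_0=m_0$, $m'_L=m_L$, all $m'_l\ge m_l$, and $\sum_l(m'_l-m_l)=K$. Its neuron inputs and outputs are written $u'$ and $h'$.

\subsection{Loss function}\label{sec:loss}

For a fixed sample $(x,y)$ we abbreviate $\ell(f_\theta(x),y)$ to $\ell(\theta)$. Then
\[
R_S(\theta)=\E_S\,\ell(\theta),\qquad \nabla R_S(\theta)=\E_S\nabla_\theta\ell(\theta).
\]
For infinite $S$ we take the second formula as the meaning of the gradient, as the proof in \citep{zhang2021} does.

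When subgradients are assigned, $\nabla_\theta\ell(\theta)$ means the result of the chain rule with the assigned values in place of derivatives. The chain rule sees only values and slopes at the current point. So this vector is the ordinary gradient at $\theta$ of the \emph{tangent network}, in which each $\sigma_p$, and also $\ell(\cdot,y)$, is replaced by the affine function having its current value and slope on this sample.

\section{Critical embedding}\label{sec:theory}

We define the embedding for all layers at once.

\begin{definition}[\textbf{splitting embedding}]\label{def:split}
A \emph{splitting} gives each neuron $i$ of the wide network a \emph{parent} $\pi(i)$ in the same layer of the narrow network, and a \emph{share} $\lambda_i\in\R$, such that
\[
\sum_{i:\,\pi(i)=p}\lambda_i=1\qquad\text{for every neuron $p$ of the narrow network.}
\]
We call $i$ a \emph{copy} of $\pi(i)$; it has the same activation as its parent. Each input, output or constant neuron is its own only copy. The \emph{splitting embedding} is the linear map $\theta\mapsto\theta'$ given by
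\begin{equation}\label{eq:embed}
\theta'_{ij}=\lambda_j\,\theta_{\pi(i)\pi(j)}.
\end{equation}
\end{definition}

Shares may be zero or negative. The one-step embedding $\fT^\alpha_{l,s}=\fT_{l,s}+\alpha\fV_{l,s}$ of \citep{zhang2021} is the case in which one copy of neuron $s$ is appended to layer $l$ with share $\alpha$, and $s$ keeps share $1-\alpha$. Thus $\fT_{l,s}=\fT^0_{l,s}$ and $\fV_{l,s}=\fT^1_{l,s}-\fT^0_{l,s}$. By \eqref{eq:embed}, a composition of splitting embeddings is again one: parent maps compose and shares multiply. Definition~\ref{def:split} therefore includes every multi-step embedding of \citep{zhang2021}.

The next lemma needs no regularity of the activations or the loss.

\begin{lemma}[\textbf{one weight at a time}]\label{lem:main}
Fix a parameter $\theta$, a splitting and a sample.

(i) At $\theta'$, every neuron has the input and output that its parent has at $\theta$.

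(ii) Take any weight $\theta'_{ij}$ and put $s=\pi(i)$, $r=\pi(j)$. Let $G(z)$ be the loss of the narrow network at $\theta$ when $z$ is added to the output of neuron $s$, and let $\Delta(t)=\sigma_s(u_s+th_r)-\sigma_s(u_s)$. Then for all $t\in\R$,
\begin{equation}\label{eq:key}
\ell(\theta+te_{sr})=G\big(\Delta(t)\big),\qquad
\ell(\theta'+te_{ij})=G\big(\lambda_i\Delta(t)\big).
\end{equation}
\end{lemma}

\begin{prop}[\textbf{network properties are preserved}]\label{prop:out}
The parameters $\theta$ and $\theta'$ have the same output function, the same risk, and in each layer the same set of neuron response functions.
\end{prop}

\begin{theorem}[\textbf{criticality preserving}]\label{thm:crit}
For every $\theta$, every splitting and every weight of the wide network,
\begin{equation}\label{eq:grad}
\frac{\partial R_S}{\partial\theta'_{ij}}(\theta')
=\lambda_i\,\frac{\partial R_S}{\partial\theta_{\pi(i)\pi(j)}}(\theta).
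\end{equation}
In particular, if $\theta$ is critical then so is $\theta'$.
\end{theorem}

\begin{theorem}[\textbf{degeneracy of embedded critical points}]\label{thm:degen}
Let network $B$ be $K$-neuron wider than network $A$, and let $\theta_A$ be a critical point of $A$ with $W^{[l]}\ne0$ for all $l$. Let $\nu_1,\dots,\nu_K$ be the added neurons in the order they are appended, and let $l_k$ be the layer of $\nu_k$. For each $k$, choose any hidden neuron $s_k$ in layer $l_k$ of $A$ that has a nonzero outgoing weight; repetitions are allowed. Put
\[
\theta_B=\fT_{l_K,s_K}\cdots\fT_{l_1,s_1}\theta_A,\qquad
v_k=\fT_{l_K,s_K}\cdots\fV_{l_k,s_k}\cdots\fT_{l_1,s_1}\theta_A .
\]
Then $\fM_B=\{\theta_B+\sum_{k=1}^K\alpha_kv_k:\alpha\in\R^K\}$ is a $K$-dimensional critical affine subspace for $B$, and all its points have output function $f_{\theta_A}$.
\end{theorem}

The neurons $s_k$ exist because $W^{[l_k+1]}\neq0$. The statement in \citep{zhang2021} leaves their choice implicit, and ours covers every choice for which the conclusion can hold. Indeed, if $s_k$ had only zero outgoing weights, or were one of the neurons added earlier, then $v_k$ would vanish.

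\section{Conclusion and discussion}

The embedding principle reduces to the identity \eqref{eq:key} and the chain rule in one variable. The layers serve only as an order of evaluation. Lemma~\ref{lem:main} and Theorem~\ref{thm:crit} therefore hold, with the same proofs, on any finite feedforward graph, provided the wide graph has an edge $j\to i$ exactly when the narrow graph has an edge $\pi(j)\to\pi(i)$.

Since \eqref{eq:key} is exact, it also shows why a minimum can become a saddle. For finite $S$ and twice differentiable loss and activation, the second derivative of the wide risk in $\theta'_{ij}$ is
\[
\lambda_i^2\,\E_S\big[G''(0)\Delta'(0)^2\big]+\lambda_i\,\E_S\big[G'(0)\Delta''(0)\big].
\]
If the last average is nonzero, a small share of the opposite sign makes this negative. That average is a diagonal entry of the splitting matrix of \citep{liu2019}, and the mechanism is the one found in \citep{fukumizu2000}.

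\appendix
\section{Appendix}

\begin{proof}[\textbf{Proof of Lemma~\ref{lem:main}}]
Define the pooled outputs $\bar h_q=\sum_{k:\,\pi(k)=q}\lambda_kh'_k$. For input, output and constant neurons, pooling changes nothing. By \eqref{eq:embed}, \emph{whatever the outputs $h'_k$ of the preceding layer are}, every copy $a$ of a neuron $p$ receives the same input
\[
\sum_k\theta'_{ak}h'_k=\sum_q\theta_{pq}\bar h_q .
\]
So the copies of $p$ have a common output. Their shares sum to one, so this output is
\begin{equation}\label{eq:pool}
\bar h_p=\sigma_p\Big(\sum_q\theta_{pq}\bar h_q\Big).
\end{equation}
These are the narrow equations \eqref{eq:forward}. Hence $\bar h=h$, which proves (i).

Now add $t$ to $\theta'_{ij}$. For $p\neq s$ the weights entering the copies of $p$ are unchanged, so \eqref{eq:pool} still holds. The layers before that of $s$ are unaffected, so by (i) the copy $i$ receives $u_s+th_r$, while the other copies of $s$ receive $u_s$. This adds $\lambda_i\Delta(t)$ to the right side of \eqref{eq:pool} for $p=s$. By the definition of $G$, the loss is $G(\lambda_i\Delta(t))$. The first identity in \eqref{eq:key} is the special case in which every neuron is its own only copy.
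\end{proof}

\begin{proof}[\textbf{Proof of Proposition~\ref{prop:out}}]
Apply Lemma~\ref{lem:main}(i) to every input $x$. Each neuron has at least one copy, since the shares of its copies sum to one.
\end{proof}

\begin{proof}[\textbf{Proof of Theorem~\ref{thm:crit}}]
If the loss and activations are differentiable, so are $G$ and $\Delta$. As $\Delta(0)=0$, the two functions in \eqref{eq:key} have derivatives $G'(0)\Delta'(0)$ and $\lambda_iG'(0)\Delta'(0)$ at $t=0$. This is \eqref{eq:grad} for one sample, and averaging over $S$ gives \eqref{eq:grad}.

If subgradients are assigned, Lemma~\ref{lem:main}(i) shows that in the tangent networks at $\theta$ and $\theta'$ (Section~\ref{sec:loss}) each copy has the same affine activation as its parent, and the two affine losses agree. So the one-sample identity just proved applies to the tangent networks, and we average as before.
\end{proof}

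\begin{proof}[\textbf{Proof of Theorem~\ref{thm:degen}}]
For $\alpha\in\R^K$, give $\nu_k$ the parent $s_k$ and the share $\alpha_k$. Let each neuron $p$ of $A$ be its own parent, with share $1-\sum_{k:\,s_k=p}\alpha_k$. Write $\theta(\alpha)$ for the image of $\theta_A$ under this splitting. By Theorem~\ref{thm:crit} and Proposition~\ref{prop:out}, it is critical and has the output function and risk of $\theta_A$.

The map $\alpha\mapsto\theta(\alpha)$ is affine, because each entry of \eqref{eq:embed} contains only one share. It is injective: for each $k$ there is a neuron $p$ of $A$ with $(\theta_A)_{ps_k}\ne0$, and the entry $\theta(\alpha)_{p\nu_k}=\alpha_k(\theta_A)_{ps_k}$ determines $\alpha_k$. Its image is therefore a $K$-dimensional critical affine subspace.

It remains to match the notation. Shares multiply under composition, so $\theta(0)=\theta_B$. Likewise, the value at the $k$-th unit vector is the same product with its $k$-th factor replaced by $\fT^1_{l_k,s_k}=\fT_{l_k,s_k}+\fV_{l_k,s_k}$, which by linearity is $\theta_B+v_k$. Hence $\theta(\alpha)=\theta_B+\sum_k\alpha_kv_k$.
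\end{proof}

\begin{remark}
The other two forms of degeneracy in \citep{zhang2021} follow as well.

(a) If $R_S$ is twice differentiable, differentiating $\nabla R_S(\theta(\alpha))=0$ in $\alpha$ puts $v_1,\dots,v_K$ in the kernel of the Hessian. Its corank is thus at least $K$ throughout $\fM_B$.

(b) Let $\theta_A$ vary over the open set where every $s_k$ has a nonzero outgoing weight. The smooth map $(\theta_A,\alpha)\mapsto\theta'=\theta(\alpha)$ has the smooth left inverse
\[
(\theta_A)_{pq}=\sum_{j:\,\pi(j)=q}\theta'_{pj},\qquad
\alpha_k=\frac{\sum_p\theta'_{p\nu_k}(\theta_A)_{ps_k}}{\sum_p(\theta_A)_{ps_k}^2},
\]
where $p$ and $q$ denote neurons of $A$. So it is a smooth embedding. It turns any $d$-dimensional manifold of critical points in that open set into a $(d+K)$-dimensional manifold of critical points of $B$. The case $K=1$ is Lemma~2 of \citep{zhang2021}.
\end{remark}

\end{document}
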